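# Shift-Share Designs with Latent Shocks and Endogenous Shares: Sharp Rates in a Linear Equilibrium Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical Bartik instrument uses national industry growth rates, which themselves respond to local labor supply. I determine what one cross-section reveals about the supply elasticity when this feedback is present and exposure shares are endogenous. The model is linear, with a constant supply elasticity, one unknown feedback elasticity, and a positive first stage. Latent demand shocks are independent of supply shocks, uncorrelated across known industry clusters, and of comparable variance after scaling by industry size. Supply shocks otherwise obey only a second-moment bound. For every exposure matrix, I obtain the minimax rate in closed form, up to constants. When exposure is locally concentrated, uniformly consistent estimation is possible if and only if an observable index $V$ of geographic overlap between industries diverges. The optimal rate is then $V^{-1/2}$, slowing to $V^{-1/4}$ near perfectly elastic supply. With independent shocks, imperfectly elastic supply, enough overlap, and regularity conditions, a closed-form corrected Bartik estimator is asymptotically normal.

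## 1 Introduction

Many shift-share instruments use shocks computed from the sample under study. Bartik (1991) and Blanchard and Katz (1992), for example, predict local employment growth from national industry growth rates. These rates are equilibrium outcomes. An industry may grow because demand for its product rose, or because labor became abundant where it is located.

Borusyak, Hull, and Jaravel (2022; hereafter BHJ) show that random shocks make a shift-share instrument valid even when exposure shares are endogenous. When the shocks must be estimated, their argument needs an additional condition: given the shares, a region's residual must be uncorrelated with the estimation error contributed by other regions. As their Appendix A.6 acknowledges, this generally brings back a form of share exogeneity. The canonical design is thus left with an unanswered question. Is it enough for the *latent* demand shocks to be random?

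I answer this question in a linear model that extends BHJ's labor market model. National growth equals a latent shock minus an unknown common multiple of wage growth in the industry's locations. The latent shocks are random, uncorrelated across known clusters, and comparable in size-scaled variance, and they raise local employment. Supply shocks may have any relationship with the shares and any spatial dependence. There are three sets of results.

First, the usual corrections fail. No instrument that is linear in the data can be both valid throughout the model and relevant. This covers leave-one-out, split-sample, and fixed-effect constructions.

Second, I characterize the precision attainable by *any* method, for every exposure matrix. It is governed by an effective number of shocks that has a closed form. Given the constants in the assumptions, an explicit confidence set attains this precision in finite samples. A matching lower bound holds even when all region-by-industry growth rates are observed.

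The characterization is simplest when regions are concentrated in a few industries, as in BHJ's relevance condition. Then what matters is an index $V$ of how much different industries share locations. Uniformly consistent estimation is possible exactly when $V\to\infty$. If each region has one industry, it is impossible however many regions and industries there are. If $V$ is proportional to the number of industries $N$, and supply is not nearly perfectly elastic, the usual $N^{-1/2}$ rate is attainable without observing any exogenous shock.

Third, for concentrated designs with independent shocks and enough overlap, I give an estimator without tuning parameters and a valid shock-level standard error. This result requires imperfectly elastic supply and some regularity conditions.

The source of identification is the mutual uncorrelatedness of shocks. BHJ use it to obtain a law of large numbers. Here it also measures the feedback: a demand shock raises local wages, which slows the growth of neighboring industries, and the right correction removes this induced correlation.

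This idea has precedents. Quadratic moments are standard in spatial econometrics (Kelejian and Prucha 2001; Lee 2007), including estimators that select a root (Jin and Lee 2012). Granular instruments exploit uncorrelated latent shocks observed over many periods (Gabaix and Koijen 2024; Hahn et al. 2026; and, for networks, Chodorow-Reich et al. 2024). Qian (2026) uses a sign restriction to discard a false root in that setting. My lower bound builds on the supply-and-demand equivalence of Leamer (1981). What is new is the sharp characterization for a single cross-section with arbitrary residual dependence.

Within the shift-share literature, Adão, Kolesár, and Morales (2019) treat estimated shocks under restrictions on cross-regional dependence, and Goldsmith-Pinkham, Sorkin, and Swift (2020) rely on exogenous shares. Borusyak and Hull (2026) reweight instruments for efficiency when shocks are observed. The closest recent paper is Gao and Xu (2026). They remove leading singular directions of the share matrix, which handles shock endogeneity aligned with those directions. My upper bound also downweights leading directions, but it needs no low-rank structure and is matched by a lower bound.

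Section 2 presents the setting. Section 3 gives the main results, Section 4 develops inference, and Section 5 discusses three kinds of designs. Section 6 concludes. Proofs are in the Appendix.

## 2 Setting and Motivation

### 2.1 Shift-Share IV with Equilibrium Shocks

There are regions $\ell=1,\dots,L$ and industries $n=1,\dots,N$. Baseline employment $E_{\ell n}\ge0$ sums to one and is conditioned on throughout. Its row sums $e_\ell$ and column sums $s_n$ are positive. Let $s_{\ell n}=E_{\ell n}/e_\ell$, $\omega_{\ell n}=E_{\ell n}/s_n$, and $\bar y_n=\sum_\ell\omega_{\ell n}y_\ell$.

We observe wage growth $y_\ell$, employment growth $x_\ell$, and national industry growth $g_n$. They satisfy

$$y_\ell=\beta x_\ell+\varepsilon_\ell,\qquad g_n=\mu+u_n-\eta\bar y_n. \tag{1}$$

The target is the inverse supply elasticity $\beta\in[0,\bar\beta]$, where $\bar\beta>0$ is fixed. The demand shocks $u_n$ are latent, and the constants $\mu$ and $\eta$ are unknown.

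A leading example has log-linearized nested CES labor demand. Growth in each region-by-industry cell is

$$g_{\ell n}=\mu+u_n-\sigma(y_\ell-\bar y_n)-\eta\bar y_n,\qquad 0\le\eta\le\sigma, \tag{2}$$

with $x_\ell=\sum_ns_{\ell n}g_{\ell n}$ and $g_n=\sum_\ell\omega_{\ell n}g_{\ell n}$. Here $\sigma$ governs substitution across regions within an industry, and $\eta$ governs substitution across industries. I call this a *benchmark economy*. The model in BHJ's Appendix A.7 has $\eta=\sigma$ and adds cell-level shocks. The negative results below use benchmark economies. The positive results do not impose (2).

### 2.2 The Exposure Matrix

From now on, multiply regional variables by $\sqrt{Ne_\ell}$ and industry variables by $\sqrt{Ns_n}$, keeping their names. Thus $\|\varepsilon\|^2/N$ is the employment-weighted mean square of the original residual. Define

$$S_{\ell n}=\frac{E_{\ell n}}{\sqrt{e_\ell s_n}},\qquad P=S'S.$$

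The Bartik instrument is $Sg$, and the shock-level average of $y$ is $S'y$. Write the singular value decomposition as

$$S=\sum_{j=1}^Jd_ja_jf_j',\qquad 1=d_1\ge\dots\ge d_J>0,\qquad f_1=(\sqrt{s_n})_n.$$

The projection $R=I-f_1f_1'$ demeans industry variables. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.3 Why Linear Corrections Fail

In a benchmark economy, national growth contains the endogenous term $-\eta\bar y_n$. Leaving out one region does not remove it when regions with similar shares have similar supply shocks. One could instead estimate industry fixed effects from the cells, as Amiti and Weinstein (2018) do for banks. By (2), these contain $(\sigma-\eta)\bar y_n$. The difficulty is general.

**Proposition 1.** *Fix any exposure matrix and $0\le b_0<b_1\le\bar\beta$. There are two benchmark economies, with $\sigma=1$ and $(\beta,\eta)$ equal to $(b_0,0)$ and $(b_1,1)$, that have the following properties. In each, $u\sim\mathcal N(0,I)$ is independent of $\varepsilon$, and $\mathbb E\|\varepsilon\|^2/N$ is bounded by a constant depending only on $\bar\beta$. Every instrument $z\in\mathbb R^L$ that is a fixed linear function of $((g_{\ell n}),x,y)$ satisfies*

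$$|\mathbb E_0[z'\varepsilon]|+|\mathbb E_1[z'\varepsilon]|\ \ge\ (b_1-b_0)\,|\mathbb E_0[z'x]|.$$

*Proof.* See Appendix A.3.

The coefficients of $z$ may depend on the shares in any way. In at least one economy, the violation of orthogonality is at least a fixed fraction of the first stage $|\mathbb E_0[z'x]|$.

## 3 A Quasi-Experimental Framework for Latent Shocks

### 3.1 Overlap and the Effective Number of Shocks

Fix a partition of industries into clusters, which may be singletons. Let $P_0$ keep the within-cluster entries of $P$ and set the others to zero. Put $W=P-P_0$. The *overlap index* is

$$V=\|W\|_F^2=\sum_{n,m\text{ in different clusters}}\Big(\sum_\ell\omega_{\ell n}s_{\ell m}\Big)\Big(\sum_\ell\omega_{\ell m}s_{\ell n}\Big).$$

For $\kappa>0$, define

$$A_\kappa=\sum_j\min\{1,\kappa/d_j\}\,f_ja_j',\qquad T(\kappa)=\operatorname{tr}(A_\kappa S)=\sum_j\min\{d_j,\kappa\}.$$

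The matrix $A_\kappa'$ is a reweighted exposure matrix, and $T(\kappa)$ is the first stage that the shares predict for it.

The assumptions involve a constant $K\ge1$ and a scale $M\ge\operatorname{tr}P$.

**Assumption 1** *(Quasi-random latent shocks).* $u=B\zeta$ and $x=x_0+\Pi\zeta$ for non-random matrices with $\|B\|,\|\Pi\|\le K$. The finite vector $\zeta$ is independent of $(\varepsilon,x_0)$. Its coordinates are independent, with mean zero, variance one, and fourth moments at most $K$. The covariance $\Sigma=BB'$ is zero across clusters.

**Assumption 2** *(Bounds).* $|\eta|\le K$ and $\mathbb E\|x\|^2+\mathbb E\|\varepsilon\|^2\le KM$.

**Assumption 3** *(First stage).* The matrix $\Gamma=\operatorname{Cov}(x,u)=\Pi B'$ satisfies

- (a) $\operatorname{tr}(WS'\Gamma)\ge V/K-K$;
- (b) $\operatorname{tr}(A_\kappa\Gamma)\ge T(\kappa)/K-K$ for all $\kappa>0$.

Assumption 1 lets $\varepsilon$ be any function of the shares. It allows unknown shock variances, heterogeneous first-stage effects, spillovers, and cell-level demand shocks. In Assumption 2, $M=N$ corresponds to bounded second moments in the original units. A smaller $M$ describes regional fluctuations that are small relative to industry shocks.

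Assumption 3(a) says that a demand shock raises employment in the locations of neighboring industries, on average. Assumption 3(b) is instrument relevance. Both hold, for suitable $K$, in benchmark economies where $\Sigma$ has nonnegative entries and eigenvalues bounded away from zero (Appendix A.1).

The constants refer to scaled shocks. The framework therefore suits designs in which $Ns_n$ times the original shock variance is of comparable order across industries. Examples are industries of comparable size and volatility, or variances inversely proportional to size.

The *effective number of shocks* at a parameter value $b$ is

$$N^*(b)=\frac{T(\kappa(b))^2}{M}=\frac1M\Big(\sum_j\min\{d_j,\kappa(b)\}\Big)^2,\qquad \kappa(b)=\sqrt{\frac{1+b^2V}{M}}. \tag{3}$$

The intuition is as follows. Overlap reveals $\eta$ up to an error of order $(1+b^2V)^{-1/2}$. An IV moment built from $A_\kappa$ has first stage $T(\kappa)$ and noise $\sqrt M$. Its bias is of order $\kappa M$ times the error in $\eta$. The choice $\kappa(b)$ equates bias and noise.

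### 3.2 Sharp Rates for Every Exposure Matrix

For a candidate feedback $h$, let $\hat u(h)=R(g+hS'y)$ be the implied shocks. Let $r=RS'y$ and $w=\sqrt{1+V}$. Given $c\ge0$, let $\mathcal C$ be the set of $b\in[0,\bar\beta]$ for which some $h\in[-K,K]$ satisfies

$$\max_{k\le J}\Big|\sum_{j\le k}\big(f_j'\hat u(h)\big)\big(a_j'(y-bx)\big)\Big|\le c\sqrt M, \tag{4}$$

$$|\hat u(h)'W\hat u(h)|\le cw,\qquad \|W\hat u(h)\|\le cw, \tag{5}$$

$$\hat u(h)'Wr\ge bV/K-c\,(w+\|Wr\|). \tag{6}$$

Condition (4) asks that the implied shocks be orthogonal to the implied residuals. Condition (5) asks that they look uncorrelated across neighbors. Condition (6) asks that they raise their neighbors' wages. The set uses $K$ and $M$ but needs no cell-level growth rates.

**Proposition 2** *(Attainable precision). For each $\alpha\in(0,1)$ there are constants $c$ and $C$, depending only on $(K,\bar\beta,\alpha)$, such that the following holds for every exposure matrix. Under Assumptions 1–3, with probability at least $1-\alpha$,*

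$$\beta\in\mathcal C\qquad\text{and}\qquad(b-\beta)^2\,N^*(\max\{b,\beta\})\le C\ \text{ for all }b\in\mathcal C.$$

*Proof.* See Appendix A.2.

**Proposition 3** *(No method does better). There is a constant $K_0$ depending only on $\bar\beta$, and for each $\alpha\in(0,1)$ a constant $c_0>0$ depending only on $(\bar\beta,\alpha)$, with the following property. Take any exposure matrix, partition, and $M\ge\operatorname{tr}P$. Suppose $0\le b_0<b_1\le\bar\beta$ and*

$$(b_1-b_0)^2\,N^*(b_1)\le c_0.$$

*Then there are two Gaussian benchmark economies with $\sigma=1$, one with $\beta=b_0$ and one with $\beta=b_1$, that satisfy Assumptions 1–3 with $K=K_0$ and whose distributions of $((g_{\ell n}),x,y)$ are within $\alpha$ in total variation.*

*Proof.* See Appendix A.3.

Up to constants, then, $b_0$ and $b_1$ can be told apart exactly when $(b_1-b_0)^2N^*(b_1)$ is large. The supply shocks in Proposition 3 have the form $\varepsilon=S\nu$. They are unobserved industry shocks passed through the same shares, which is the threat that motivates BHJ's approach.

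**Corollary 1.** *Fix $K\ge K_0$ and take any sequence of designs. An estimator of $\beta$ that is uniformly consistent under Assumptions 1–3 exists if and only if $N^*(\bar\beta)\to\infty$.*

*Proof.* See Appendix A.4.

### 3.3 Locally Concentrated Exposure

BHJ obtain relevance by keeping the average local Herfindahl index $\sum_{\ell,n}e_\ell s_{\ell n}^2$ away from zero. Since $\operatorname{tr}P=\sum_{\ell,n}e_\ell s_{\ell n}^2/s_n$, this makes $\operatorname{tr}P$ proportional to $N$ when industries have comparable sizes. The ordinary relevance condition is then

$$\operatorname{tr}(S'\Gamma)\ge N/K. \tag{7}$$

In such designs, both (7) and Assumption 3(a) hold for suitable $K$ whenever $\Gamma$ is entrywise at least a positive multiple of $S$. This covers the heterogeneous first stage in BHJ's Section 3.1.

**Corollary 2.** *Suppose $M=N$ and $\operatorname{tr}P\ge\pi N$ for a fixed $\pi>0$, and fix $K\ge K_0/\pi$. Then $N^*(b)$ is of exact order $1+b^2V$. Under Assumptions 1, 2, 3(a), and either 3(b) or (7), the minimax rate of convergence in probability is*

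- *$(1+V)^{-1/2}$ over $\beta\in[\underline\beta,\bar\beta]$, for any fixed $0<\underline\beta<\bar\beta$;*
- *$(1+V)^{-1/4}$ over $\beta\in[0,\bar\beta]$.*

*Proof.* See Appendix A.4.

The slower rate has an economic cause. When supply is nearly perfectly elastic, demand shocks barely move wages. They then reveal little about how industries respond to wages.

## 4 Shock-Level Estimation and Inference

The set $\mathcal C$ uses conservative constants. With enough overlap, a simpler procedure is available. Take singleton clusters and consider the quadratic

$$Q(h)=\hat u(h)'W\hat u(h).$$

Let $\hat\eta$ be its root with positive slope, or zero if there is none. Put $\hat u=\hat u(\hat\eta)$ and use $S\hat u$ as an ordinary shift-share instrument:

$$\hat\beta=\frac{\hat u'S'y}{\hat u'S'x}.$$

Define $\hat v=RS'(y-\hat\beta x)$ and $\hat\rho=r'\hat v/(2\hat u'Wr)$. The standard error is

$$\widehat{se}=\frac{\hat\omega}{|\hat u'S'x|},\qquad \hat\omega^2=\sum_n\hat u_n^2\hat v_n^2+2\hat\rho^2\sum_{n,m}W_{nm}^2\hat u_n^2\hat u_m^2. \tag{8}$$

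The first term is the exposure-robust variance of Adão, Kolesár, and Morales (2019) and BHJ. The second accounts for estimating the feedback.

**Proposition 4.** *Consider a sequence of designs with $N\to\infty$, singleton clusters, fixed $K$, and non-random $(\varepsilon,x_0)$. Suppose Assumptions 1, 2, and 3(a) hold with $M=N$, along with (7). Suppose also that:*

1. *$\beta\ge1/K$ and $V/N^{2/3}\to\infty$;*
2. *the $u_n$ are independent, with variances at least $1/K$;*
3. *$v=RS'\varepsilon$ satisfies $\sum_nv_n^2\ge N/K$ and $\sum_nv_n^4\le KN$.*

*Then $\hat\beta-\beta=O_p(V^{-1/2})$ and $(\hat\beta-\beta)/\widehat{se}\xrightarrow{d}\mathcal N(0,1)$.*

*Proof.* See Appendix A.5.

Treating $(\varepsilon,x_0)$ as non-random amounts to conditioning on it. No model of spatial dependence is required.

## 5 Latent Shocks in Practice: Three Kinds of Designs

The index $V$ and the singular values can be computed from baseline employment alone. Three examples illustrate their use, each with singleton clusters.

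In the first, every region has a single industry. Then $P=I$ and $V=0$, so $N^*=1$ when $M=N$. BHJ's Proposition A5 shows that leave-one-out estimation works in this design when regional errors are idiosyncratic and $L/N\to\infty$. With endogenous shares, no estimator is uniformly consistent.

In the second, industries come in pairs, and each region is divided equally between the members of one pair. Then $V=N/4$, and the rate is $N^{-1/2}$ for $\beta$ bounded away from zero. This relies on the paired industries having uncorrelated shocks. If each pair is declared a cluster, $V$ falls to zero and uniform consistency is lost.

In the third, regions are diversified. Let $L=N$ and

$$NE_{\ell n}=d\,\mathbf 1[\ell=n]+(1-d)/N,\qquad N^{-1/2}\le d\le1.$$

Take $M=\operatorname{tr}P$, so that supply shocks are of no larger order than the regional variation that demand shocks create. Here $V\le1$, yet (3) is of order $\min\{N,d^{-4}\}$. Diversification is thus a second route to consistency. It makes the feedback too small to matter, whereas overlap makes it measurable.

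## 6 Conclusion

Random latent shocks can justify a Bartik design with endogenous shares. In the model studied here, formula (3) says when they do and how much precision is available. When exposure is concentrated, the relevant sample size is the overlap between industries with uncorrelated shocks, which can be far smaller than the number of industries.

The results rely on a constant $\beta$, a common $\eta$, and a linear first stage, and they use no controls beyond a constant. I have not treated industry-specific feedback or measured $V$ in any application. A researcher who finds $N^*$ to be small will need external shocks or further restrictions to guarantee precise estimates.

## A Appendix Proofs

The value of $C$ may change from line to line. I use the following facts throughout.

- Since $0\preceq P\preceq I$ and $0\preceq P_0\preceq I$, we have $\|W\|\le1$. Also $V\le\operatorname{tr}P\le N$ and $M\ge1$.
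- The matrix $RWR-W$ has rank at most two and norm at most two.
- For a fixed vector $q$ and matrix $X$, expanding moments gives $\mathbb E(q'\zeta)^4\le C\|q\|^4$ and $\operatorname{Var}(\zeta'X\zeta)\le C\|X\|_F^2$.

### A.1 Benchmark Economies

Set $\mu=0$, since $\mu$ affects only $x_0$. Equation (2) gives $x=Su-\Lambda y$, where $\Lambda=\sigma I-(\sigma-\eta)SS'\succeq0$. The unique equilibrium is

$$x=(I+\beta\Lambda)^{-1}(Su-\Lambda\varepsilon),\qquad y=\beta x+\varepsilon. \tag{9}$$

With $u$ independent of $\varepsilon$, it follows that

$$\Gamma=S\phi(P)\Sigma,\qquad \phi(p)=\frac1{1+\beta\sigma-\beta(\sigma-\eta)p}.$$

The power series of $\phi$ converges on $[0,1]$ and has nonnegative coefficients. Hence $\phi\ge\phi(0)$ on $[0,1]$, and $\phi(P)\ge\phi(0)I$ entrywise.

Suppose $\Sigma\succeq\lambda I$ and $\Sigma$ has nonnegative entries. Then $\Gamma\ge\lambda\phi(0)S$ entrywise, so

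$$\operatorname{tr}(WS'\Gamma)\ge\lambda\phi(0)V,\qquad \operatorname{tr}(S'\Gamma)\ge\lambda\phi(0)\operatorname{tr}P.$$

Moreover,

$$\operatorname{tr}(A_\kappa\Gamma)=\sum_j\min\{d_j,\kappa\}\,\phi(d_j^2)\,f_j'\Sigma f_j\ge\lambda\phi(0)T(\kappa).$$

Finally, (9) gives $\|\Pi\|\le\|B\|$ and $\mathbb E\|x\|^2\le\|\Sigma\|\operatorname{tr}P+\sigma^2\mathbb E\|\varepsilon\|^2$.

### A.2 Proposition 2

In this proof, $X=O_p(a)$ means that for every $\alpha$ there is a $C(K,\bar\beta,\alpha)$ with $\Pr(|X|>Ca)\le\alpha$. Only a fixed number of such bounds is used.

**Step 1: coverage.** By (1), $\hat u(\eta)=Ru$. I check that $(\beta,\eta)$ satisfies (4)–(6).

For (4), I use a case of Billingsley (1999, Theorem 10.2). If $m_j\ge0$ and $\mathbb E(\sum_{i<j\le k}Z_j)^4\le(\sum_{i<j\le k}m_j)^2$ for all $i<k$, then

$$\Pr\Big(\max_k\Big|\sum_{j\le k}Z_j\Big|\ge\lambda\Big)\le C\lambda^{-4}\Big(\sum_jm_j\Big)^2$$

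for an absolute constant $C$. Conditional on $\varepsilon$, the hypothesis holds for $Z_j=(f_j'Ru)(a_j'\varepsilon)$ with $m_j=C(a_j'\varepsilon)^2$. The maximum in (4) is therefore $O_p(\|\varepsilon\|)=O_p(\sqrt M)$.

For (5), note that $\operatorname{tr}(W\Sigma)=0$. So $u'RWRu$ has bounded mean $\operatorname{tr}((RWR-W)\Sigma)$ and variance at most $CV$. Also $\mathbb E\|WRu\|^2\le CV$.

For (6), write $r=r_0+\beta RS'\Pi\zeta$, where $r_0=RS'(\beta x_0+\varepsilon)$ is independent of $\zeta$. Then

$$u'RWr=u'RWr_0+\beta\,\zeta'B'RWRS'\Pi\zeta. \tag{10}$$

The first term is $O_p(\|Wr_0\|)$. The second has variance at most $CV$ and mean $\beta\operatorname{tr}(RWRS'\Gamma)\ge\beta V/K-C$. Since $\mathbb E\|WRS'\Pi\zeta\|^2\le CV$, we have $\|Wr_0\|\le\|Wr\|+O_p(w)$.

For $c$ large enough, $(\beta,\eta)$ thus satisfies (4)–(6) with probability at least $1-\alpha/2$. Fix this $c$ and work on that event.

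**Step 2: precision for the feedback.** Let $(b,h)$ be any admissible pair satisfying (4)–(6). Put $t=h-\eta$ and $m=\max\{b,\beta\}$. Since $\hat u(h)-\hat u(\eta)=tr$, condition (5) at both points gives

$$|t|\,\|Wr\|\le2cw,\qquad \big|t\,(\hat u(h)+\hat u(\eta))'Wr\big|\le2cw.$$

Add (6) at the two points and multiply by $|t|\le2K$:

$$|t|(b+\beta)V/K\le2cw+2c|t|w+2c|t|\,\|Wr\|\le Cw.$$

Using this when $V\ge1$, and $|t|\le2K$ when $V<1$, we obtain

$$|t|\le C(1+m^2V)^{-1/2}. \tag{11}$$

**Step 3: precision for $\beta$ at a fixed $\kappa$.** Let $A=\sum_j\gamma_jf_ja_j'$, where $\gamma_j\in[0,1]$ is monotone in $j$. Both $A_\kappa$ and $S'$ have this form. Summation by parts and (4) bound both $|\hat u(h)'A(y-bx)|$ and $|u'RA\varepsilon|$ by $2c\sqrt M$. These two quantities are linked by

$$\hat u(h)'A(y-bx)=u'RA\varepsilon-(b-\beta)\,u'RAx+t\,y'SRA(y-bx).$$

Assumption 2 gives $\|y\|\,\|y-bx\|=O_p(M)$, uniformly in $b$. It also gives $\mathbb E\|x_0\|^2+\|\Pi\|_F^2\le KM$. Hence, for each fixed $A$,

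$$u'RAx=u'RAx_0+\zeta'B'RA\Pi\zeta=\operatorname{tr}(A\Gamma)+O_p(\sqrt M). \tag{12}$$

Recall that $|b-\beta|\le\bar\beta$. For each fixed $A$, outside a further event of probability $\alpha/4$, all pairs $(b,h)$ from Step 2 therefore satisfy

$$|b-\beta|\operatorname{tr}(A\Gamma)\le C\big(\sqrt M+|t|\,\|SRA\|\,M\big). \tag{13}$$

Now take $A=A_\kappa$. Then $SRA_\kappa=\sum_{j\ge2}\min\{d_j,\kappa\}a_ja_j'$ has norm at most $\kappa$. By (11) and Assumption 3(b),

$$|b-\beta|\,T(\kappa)\le C_1\sqrt M\quad\text{for all }b\in\mathcal C\text{ with }\kappa\le\kappa(\max\{b,\beta\}), \tag{14}$$

where $C_1>0$ does not depend on $\kappa$.

**Step 4: two values of $\kappa$ suffice.** The function $T(\kappa(\cdot))$ is positive, continuous, and nondecreasing on $[0,\infty)$. So there is a non-random $b^*>\beta$ with

$$(b^*-\beta)\,T(\kappa(b^*))=2C_1\sqrt M.$$

Apply (14) with $\kappa(\beta)$ and with $\kappa(b^*)$. The first proves the claim for $b\le\beta$. The second excludes every $b\ge b^*$ from $\mathcal C$. For $\beta<b<b^*$, monotonicity gives $(b-\beta)T(\kappa(b))\le2C_1\sqrt M$. The total failure probability is at most $\alpha$. ∎

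### A.3 Propositions 1 and 3

In this subsection, constants depend only on $\bar\beta$.

**A pair of economies.** Set $\sigma=1$, $\mu=0$, and $\delta=b_1-b_0$. Choose $t\in(0,1]$ and $\theta_j\in(0,1]$. For each singular direction, suppressing $j$, write

$$p=d^2,\qquad D_0=1+b_0(1-p),\qquad D_1=1+b_1(1-p),\qquad D_+=D_0+tb_0p.$$

All three of $D_0,D_1,D_+$ lie in $[1,1+\bar\beta]$.

Economy 0 has $(\beta,\eta)=(b_0,0)$ and $u\sim\mathcal N(0,I)$. Independently of $u$, let $\varepsilon=\sum_j\varepsilon_ja_j$ with independent

$$\varepsilon_j\sim\mathcal N(0,\tau_j^2),\qquad \tau^2=\theta\,\frac{\delta D_+}{tD_1}.$$

Define $\tilde u=u+tS'y$ and $\tilde\varepsilon=\varepsilon-\delta x$. The data of economy 0 then solve (1)–(2) with parameters $(b_1,t)$ and shocks $(\tilde u,\tilde\varepsilon)$.

Economy 1 has $(\beta,\eta)=(b_1,t)$. Its supply shock has the marginal law of $\tilde\varepsilon$. Its demand shock is an independent centered Gaussian vector, specified below. By uniqueness of equilibrium, the data in the two economies are the *same linear function* of $(\tilde u,\tilde\varepsilon)$, where in economy 1 this pair denotes the true shocks.

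Consider the law of this pair in economy 0. Use coordinates $f_j'$ for industry vectors and $a_j'$ for regional vectors. Different directions are independent, and (9) gives

$$\tilde u_j=\frac{D_+u_j+td\,\varepsilon_j}{D_0},\qquad \tilde\varepsilon_j=\frac{-\delta d\,u_j+D_1\varepsilon_j}{D_0}.$$

Since $b_0D_1+\delta=b_1D_0$, we have $D_+D_1+t\delta p=D_0(D_1+tb_1p)$. It follows that

$$\begin{aligned}
\operatorname{Cov}(\tilde u_j,\tilde\varepsilon_j)&=-(1-\theta)\,\delta d\,D_+/D_0^2,\\
\operatorname{Var}(\tilde u_j)&=H(p)-(1-\theta)\,t\delta p\,D_+/(D_1D_0^2),\\
\operatorname{Var}(\tilde\varepsilon_j)&=(\delta^2p+D_1^2\tau^2)/D_0^2\ \ge\ \tau^2,
\end{aligned} \tag{15}$$

where

$$H(p)=\Big(1+\frac{tb_0p}{1+b_0(1-p)}\Big)\Big(1+\frac{tb_1p}{1+b_1(1-p)}\Big).$$

On the null space of $S$, $\tilde u=u$ has variance $1=H(0)$. The vector $\tilde\varepsilon$ lies in the range of $S$.

**Proof of Proposition 1.** Take $t=1$ and all $\theta_j=1$. Give economy 1 standard normal demand shocks. Since $\tau_j^2\le C$ and $J\le N$, both supply shocks have second moment at most $CN$.

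By (15), $\tilde u$ and $\tilde\varepsilon$ are uncorrelated in economy 0, as they are in economy 1. In both economies $z=Z_1\tilde u+Z_2\tilde\varepsilon$ for the same fixed matrices. Hence

$$\mathbb E_1[z'\tilde\varepsilon]=\mathbb E_0[z'\tilde\varepsilon]=\mathbb E_0[z'\varepsilon]-\delta\,\mathbb E_0[z'x].$$

The left side is the orthogonality moment of economy 1. The triangle inequality completes the proof. ∎

**Proof of Proposition 3.** For a small $\gamma\in(0,1]$, set

$$c_0=\gamma^2,\qquad\kappa=\kappa(b_1),\qquad t=\frac{\gamma}{\sqrt{1+b_1^2V}},\qquad\theta_j=\min\{1,d_j/\kappa\}.$$

Then $t\kappa=\gamma/\sqrt M$, and the hypothesis reads $\delta T(\kappa)\le\gamma\sqrt M$. Give economy 1 demand shocks with covariance $H(P_0)$.

*The assumptions hold.* The power series of $H$ has constant term one and nonnegative coefficients, and $1\le H\le(1+\bar\beta)^2$ on $[0,1]$. So $H(P_0)$ is block diagonal and entrywise nonnegative, with eigenvalues in that range. Next,

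$$\sum_j\tau_j^2\le C\,\frac{\delta T(\kappa)}{t\kappa}\le CM,\qquad \mathbb E\|\tilde\varepsilon\|^2\le C\Big(\operatorname{tr}P+\sum_j\tau_j^2\Big)\le CM.$$

By Appendix A.1, both economies satisfy Assumptions 1–3 with a constant $K_0$ that does not depend on $\gamma$. Both also satisfy $\operatorname{tr}(S'\Gamma)\ge\operatorname{tr}P/K_0$.

*The laws are close.* The terms in (15) that contain $1-\theta_j$ vanish when $d_j\ge\kappa$. When $d_j<\kappa$, we have $\tau_j^2\ge\delta d_j/(Ct\kappa)$, and so

$$\frac{\operatorname{Cov}(\tilde u_j,\tilde\varepsilon_j)^2}{\operatorname{Var}(\tilde\varepsilon_j)}+\big(H(d_j^2)-\operatorname{Var}(\tilde u_j)\big)\le C\delta t\kappa\,d_j.$$

Summing over these $j$ gives at most $C\delta t\kappa T(\kappa)\le C\gamma^2$. In economy 0, therefore,

$$\tilde u\mid\tilde\varepsilon\sim\mathcal N\big(q,\,H(P)-F\big),\qquad F\succeq0,\qquad \mathbb E\|q\|^2+\operatorname{tr}F\le C\gamma^2.$$

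The function $H$ is Lipschitz on $[0,1]$ with constant $Ctb_1$. Hence

$$\|H(P)-H(P_0)\|_F\le Ctb_1\|P-P_0\|_F\le C\gamma.$$

To see the first inequality, multiply each matrix difference on the left by an eigenvector of $P$ and on the right by an eigenvector of $P_0$. Then apply the scalar Lipschitz bound and sum the squares.

If $\Sigma_1\succeq I$ and $\|\Sigma_0-\Sigma_1\|_F\le1/2$, the Gaussian formula for Kullback–Leibler divergence gives

$$\mathrm{KL}\big(\mathcal N(q,\Sigma_0)\,\|\,\mathcal N(0,\Sigma_1)\big)\le\|q\|^2+\|\Sigma_0-\Sigma_1\|_F^2.$$

The marginal law of $\tilde\varepsilon$ is the same in both economies. For small $\gamma$, the divergence between the two laws of $(\tilde u,\tilde\varepsilon)$ is thus at most $C\gamma^2$. By Pinsker's inequality, the laws of the data are within $C\gamma$ in total variation. Choose $\gamma$ so that this is at most $\alpha$. ∎

### A.4 Corollaries 1 and 2

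The sets $\mathcal C$ are compact and increase with $c$. Let $\tilde\beta$ be the smallest point of $\mathcal C$ at the smallest $c$ for which $\mathcal C$ is nonempty. It belongs to every nonempty $\mathcal C$. Proposition 2 therefore gives, uniformly over the model,

$$(\tilde\beta-\beta)^2N^*(m)=O_p(1),\qquad m=\max\{\tilde\beta,\beta\}\ge|\tilde\beta-\beta|. \tag{16}$$

For lower bounds, use Proposition 3 with $\alpha=1/2$. In one of its two economies, any estimator errs by at least $(b_1-b_0)/2$ with probability at least $1/4$.

**Corollary 1.** We have $\kappa(m)\ge(m/\bar\beta)\kappa(\bar\beta)$. Since $T$ is nondecreasing and concave with $T(0)=0$, this gives $N^*(m)\ge(m/\bar\beta)^2N^*(\bar\beta)$. By (16), $\tilde\beta-\beta=O_p(N^*(\bar\beta)^{-1/4})$.

Conversely, suppose $N^*(\bar\beta)$ is bounded along a subsequence. Proposition 3 then applies along it with $b_1=\bar\beta$ and a fixed $b_0<b_1$. ∎

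**Corollary 2.** With $M=N$, we have $\kappa(b)^2\le1+\bar\beta^2$. Since $\min\{d,\kappa\}\ge d^2\min\{1,\kappa\}$,

$$\frac{\pi N\kappa(b)}{\sqrt{1+\bar\beta^2}}\le T(\kappa(b))\le N\kappa(b).$$

Thus $N^*(b)$ is of exact order $1+b^2V$.

If (7) replaces Assumption 3(b), Steps 1 and 2 of Appendix A.2 are unchanged. Taking $A=S'$ in (13), and using (11) and $V\le N$, gives $|b-\beta|\le C(1+m^2V)^{-1/2}$. So (16) holds under either condition, and it yields both upper bounds.

The economies of Proposition 3 satisfy (7) because $K\ge K_0/\pi$. For the first lower bound, take $b_1=\bar\beta$ and let $b_1-b_0$ be a small multiple of $(1+V)^{-1/2}$. For the second, take $b_0=0$ and let $b_1$ be a small multiple of $(1+V)^{-1/4}$. ∎

### A.5 Proposition 4

**Step 1: the root.** Let $G=u'RWr$ and $\bar G=\mathbb EG$. By (10), $\bar G\ge V/K^2-C$ and $G-\bar G=O_p(\sqrt N)$. We have

$$Q(\eta+t)=Q(\eta)+2tG+t^2r'Wr,$$

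where $Q(\eta)=u'Wu+O_p(1)=O_p(\sqrt V)$ and $r'Wr=O_p(N)$.

Let $\Delta=G^2-Q(\eta)\,r'Wr$. Since $N=o(V^{3/2})$, both $G/\bar G$ and $\Delta/\bar G^2$ converge in probability to one. With probability tending to one, the root with positive slope therefore exists and satisfies $\hat u'Wr=\sqrt\Delta$ and

$$\hat t:=\hat\eta-\eta=-\frac{Q(\eta)}{G+\sqrt\Delta}=-\frac{u'Wu+O_p(1)}{2\bar G}\,(1+o_p(1))=O_p(V^{-1/2}).$$

**Step 2: expansion.** Define

$$\rho=\frac{\mathbb E[r]'v}{2\bar G},\qquad X=u'v-\rho\,u'Wu.$$

Because $W$ has zero diagonal, the two parts of $X$ are uncorrelated, and

$$\omega^2:=\operatorname{Var}(X)=\sum_n\Sigma_{nn}v_n^2+2\rho^2\sum_{n,m}W_{nm}^2\Sigma_{nn}\Sigma_{mm}.$$

This is of exact order $N+\rho^2V$. Since $|\rho|\le CN/V$ and $V\le N$, we have $\omega\le CN/\sqrt V$. Also $r'v=\mathbb E[r]'v+O_p(\sqrt N)$, so

$$\hat u'S'\varepsilon=u'v+\hat t\,r'v=X+o_p(\omega).$$

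By (12) and Step 1, $\hat u'S'x=\operatorname{tr}(S'\Gamma)+o_p(N)$. By (7), this exceeds $N/(2K)$ with probability tending to one. Hence $\hat\beta-\beta=O_p(V^{-1/2})$, and the $t$-statistic equals $(X+o_p(\omega))/\hat\omega$.

**Step 3: normality.** Let $W_-$ be the strictly lower triangular part of $W$. Since $0\le W_-\le P$ entrywise, $\|W_-\|\le1$. With $\xi=v-2\rho W_-u$, the sum $X=\sum_nu_n\xi_n$ is a sum of martingale differences.

Its conditional variance $\xi'\Sigma\xi$ has mean $\omega^2$ and variance at most $C(\rho^2N+\rho^4V)=o(\omega^4)$. Put $w_n^2=\sum_mW_{nm}^2\le1$, so that $\sum_nw_n^4\le V$. Then

$$\sum_n\mathbb E(u_n\xi_n)^4\le C\sum_n(v_n^4+\rho^4w_n^4)\le C(N+\rho^4V)=o(\omega^4).$$

The normalized conditional variance thus tends to one in probability, and Lyapunov's condition holds. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $X/\omega\xrightarrow{d}\mathcal N(0,1)$.

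**Step 4: the standard error.** The quantity $\hat\omega$ is the Euclidean norm of the vector with entries $\hat u_n\hat v_n$ and $\sqrt2\,\hat\rho\,W_{nm}\hat u_n\hat u_m$. With $(u,v,\rho)$ in place of their estimates, the squared norm has mean $\omega^2$ and variance at most $C(N+\rho^4V)=o(\omega^4)$. It remains to show that the two vectors differ by $o_p(\omega)$.

Let $q=\hat u-u=(R-I)u+\hat t\,r$. Both $\|q\|^2$ and $\|\hat v-v\|^2$ are $O_p(N/V)=o_p(N^{1/3})$. By Hölder's inequality, the first block of entries changes in norm by at most

$$\|q\|_4\|\hat v\|_4+\|u\|_4\|\hat v-v\|_4=o_p(N^{1/6}N^{1/4})=o_p(\omega).$$

For the second block, $\mathbb E\sum_n(\sum_mW_{nm}^2u_m^2)^2\le CV$ implies $\max_n\sum_mW_{nm}^2u_m^2=O_p(\sqrt V)$. Therefore

$$\sum_{n,m}W_{nm}^2(\hat u_n\hat u_m-u_nu_m)^2\le C\|q\|^2\max_n\sum_mW_{nm}^2u_m^2+C\|q\|^4=O_p\Big(\frac N{\sqrt V}+\frac{N^2}{V^2}\Big)=o_p(V).$$

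Finally, $r'\hat v=\mathbb E[r]'v+O_p(N/\sqrt V)$, so $\hat\rho=\rho(1+o_p(1))+O_p(NV^{-3/2})$. The second block thus changes in norm by $o_p(|\rho|\sqrt V)+O_p(N/V)=o_p(\omega)$. Hence $\hat\omega/\omega\xrightarrow{p}1$. ∎
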